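# CoSaMP and Subspace Pursuit Can Need Exponentially Many Iterations in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** With noiseless measurements and a small restricted isometry constant, CoSaMP, subspace pursuit (SP) and hard thresholding pursuit (HTP) recover a $K$-sparse signal in $O(K)$ iterations. We show that no polynomial bound on the convergence time holds in noise, however small the constant is. We construct a covariance matrix arbitrarily close to the identity and a signal with nonzero entries just above $\sigma\sqrt{2\ln N}$, where the length $N$ is a large power of $K$. The sensing matrix has at least $CK^2\ln N$ independent Gaussian rows with this covariance, and the noise is white Gaussian of variance $\sigma^2$. With high probability, all three algorithms, started from zero, find the exact support, but only after $2^{\Theta(K)}$ iterations. For a block diagonal matrix, an exponential delay occurs with $O(K\ln N)$ rows. For specially chosen noise, CoSaMP and SP can also decrease the residual strictly throughout an exponentially long run that ends in exact recovery. The proofs show that the "Augment" and "Update" stages can simulate any threshold network. As a consequence, deciding whether the algorithms ever find the support is PSPACE-hard.

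## 1. Introduction

Compressed sensing seeks a $K$-sparse vector $x\in\mathbb R^N$ from measurements $y=Ax+e$, where $A$ is an $m\times N$ matrix and $e$ is noise. CoSaMP [1], SP [2] and HTP [3] alternate between selecting a support and solving a least squares problem on it. Their guarantees rest on the restricted isometry property.

**Definition 1.** The restricted isometry constant (RIC) $\delta_K$ of $A$ is the least $\delta$ such that $(1-\delta)\|w\|_2^2\le\|Aw\|_2^2\le(1+\delta)\|w\|_2^2$ for all $K$-sparse $w$.

For $e=0$, these algorithms terminate in a number of iterations that does not depend on the signal. Needell and Tropp [1] obtained the bound $6(K+1)$ for CoSaMP, and Bouchot, Foucart and Hitczenko [4] obtained a linear bound for HTP. Satpathi and Chakraborty [5] followed the largest entries of $x$ through the Augment and Update stages. They proved bounds $\lceil cK\rceil$, with $c$ depending on the RIC, for CoSaMP when $\delta_{4K}<0.5$ and for SP when $\delta_{3K}<0.4859$.

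Two kinds of results are available in noise. First, the iterates quickly reach an error of order $\|e\|_2$ [1], or a squared error of order $\sigma^2K\ln N$ in white Gaussian noise [6]. Second, entries that are large enough compared with the noise are captured quickly [4, 5, 7]. Neither kind bounds the convergence time in general. The distinction affects accuracy, since least squares on the true support has squared error of order only $\sigma^2K$. It is therefore natural to ask whether a run that converges to the true support under a small RIC must do so in $O(K)$, or at least polynomially many, iterations.

We show that it need not. For every positive bound on the RIC, we prove the following.

- In a Gaussian random design with a suitable row covariance, $K^C\le N\le e^K$, $m\ge CK^2\ln N$ and Gaussian noise, all three algorithms reach the true support after $2^{\Theta(K)}$ iterations with high probability. For exponentially many iterations, their squared error exceeds its final level by a factor of order $\ln N$ (Theorem 2).
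- For a block diagonal matrix with $O(K\ln N)$ rows and Gaussian noise, they capture 99% of the support, but only after exponentially many iterations (Theorem 3).
- For a chosen noise vector, the usual residual-based stopping rules do not prevent exponentially long runs of CoSaMP and SP (Theorem 4).

These are constructed instances, and we make no claim about matrices with independent, identically distributed entries. The constant $C$ is large. The signal entries lie in a narrow range just above $\sigma\sqrt{2\ln N}$, and Section 3.4 shows that a linear bound returns above that range for the first family of matrices.

We know of no earlier superpolynomial lower bound for these algorithms under a small RIC. The closest result in sparse regression is the exponentially long Lasso path of Mairal and Yu [8]. That behaviour disappears under small random perturbations of the data [9], whereas Theorem 2 holds with both the matrix and the noise random. Embedding counters and computations in symmetric threshold dynamics is an established idea [10, 11]. The new step here is to obtain arbitrary one-way interactions, with margins independent of $K$, from the least squares step.

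## 2. Notation and a brief review of the algorithms

Let $S=\operatorname{supp}(x)$, with $|S|=K$. Indices outside $S$ are called *null*. The vector $w_V$ agrees with $w$ on $V$ and is zero elsewhere, and $A_V$ is the submatrix with columns in $V$. We write $\mathrm{LS}(V)$ for the minimizer of $\|y-Aw\|_2$ over vectors supported in $V$. The *proxy* of $w$ is
$$\pi(w)=w+A^T(y-Aw).$$
"Largest" refers to magnitude, and ties may be broken arbitrarily. All algorithms start from $x^0=0$ and $S^0=\emptyset$. We study the full sequence of iterates and return to stopping rules in Section 3.3.

**Table 1.** Iteration $n$ of CoSaMP and SP.

| Stage | Operation |
|---|---|
| Identification | $\Gamma^n$ indexes the $2K$ (CoSaMP) or $K$ (SP) largest entries of $A^T(y-Ax^{n-1})$ |
| Augment | $U^n=S^{n-1}\cup\Gamma^n$ |
| Estimate | $u^n=\mathrm{LS}(U^n)$ |
| Update | $S^n$ indexes the $K$ largest entries of $u^n$ in $U^n$; $x^n=u^n_{S^n}$ (CoSaMP) or $x^n=\mathrm{LS}(S^n)$ (SP) |

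In HTP, $S^n$ indexes the $K$ largest entries of $\pi(x^{n-1})$, and $x^n=\mathrm{LS}(S^n)$.

If $u=\mathrm{LS}(V)$, then $u=\pi(u)_V$. Hence every selection takes the $K'$ largest entries of a proxy within a set of *candidates*.

- In HTP, all indices are candidates and $K'=K$.
- In Update, the proxy is $\pi(u^n)$, the candidates form $U^n$, and $K'=K$.
- In Augment, the proxy is $\pi(x^{n-1})$, the candidates are the indices outside $S^{n-1}$, and $K'=|\Gamma^n\setminus S^{n-1}|$ lies in $[K,2K]$.

For SP, the last statement requires at least $K$ nonzero correlations. This holds in all our constructions.

## 3. Iteration bound analysis in noise

### 3.1. Simulation of a threshold network

The largest noise correlations of the null columns will be nearly equal. Selecting the largest entries of a proxy then amounts to comparing each support index with a fixed threshold. We arrange for these comparisons to carry out a computation.

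**Definition 2.** A *threshold network* on $p$ bits consists of $Q\in\mathbb Z^{p\times p}$ and $q\in(\mathbb Z+\frac12)^p$. Its states are $s^0=0$ and $s^{t+1}=F(s^t)$, where $F(s)_i=1$ if $(Qs+q)_i>0$ and $F(s)_i=0$ otherwise. Its *halting time* $\tau\le\infty$ is the first $t$ with $s^t_p=1$.

Fix a network and weights $\beta_i\ge1$. The weights equal $1$ except in Theorem 4. Let $B$ bound all $\beta_i$, all $|q_i|$, and the absolute row and column sums of $Q$. Put $R=Q-I$ and $M=2B+2$, and choose $L\ge5M$ and an integer $k\ge16p$. The parameter $\eta>0$ is sufficiently small in terms of $L$. Unless stated otherwise, constants in $O(\cdot)$ in the construction depend only on $L$, and not on $p$ or $k$.

We use $k$ *nodes*. Each bit $i$ has four *core* nodes: a memory $a_i$, a relay $b_i$, and two helpers $h_i,h_i'$. The remaining nodes are *keys* $\ell_1,\dots,\ell_{k-4p}$, arranged in a path. Each core node owns a different key among $\ell_3,\dots,\ell_{4p+2}$. A state $s$ is represented by the two sets
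$$\mathcal S(s)=\{a_i:s_i=1\},\qquad \mathcal U(s)=\{a_i,h_i,h_i':1\le i\le p\}\cup\{b_i:s_i=1\}.$$

Let $W$ be the symmetric $k\times k$ matrix in Table 2.

**Table 2.** Entries of $W$. All other entries are zero.

| Pair of nodes | Entry |
|---|---|
| $h_i,\ h_i'$ | $-2M\eta$ |
| $b_i,\ h_i$ | $-\eta$ |
| $a_i,\ b_i$ | $\eta^2$ |
| $a_i,\ h_j$ | $-\eta R_{ij}$ |
| $a_i,\ h_i'$ | $-\eta(\beta_i-\sum_jR_{ij})$ |
| $\ell_j,\ \ell_{j+1}$ | $3L\eta$ |
| a core node and its key | $L\eta$ |
| $\ell_j,\ a_p$ for $j=1,2$ | $\eta$ |
| $\ell_j,\ h_p$ for $j=1,2$ | $-\eta$ |

With $h$ ranging over all helpers, define $c\in\mathbb R^k$ by
$$c_h=1+M\eta,\quad c_{b_i}=1-\frac{\eta^2}2,\quad c_{\ell_1}=c_{\ell_2}=1-\frac\eta2,\quad c_{\ell_j}=1-2L\eta\ \ (j\ge3),$$
$$c_{a_i}=1+\eta^2q_i-\sum_hW_{a_ih}\,\mu_h,\qquad\text{where }\ \mu_h=c_h+\sum_{v\in\mathcal U(0)}W_{hv}.\tag{1}$$
Thus $c_{a_i}=1+\beta_i\eta+O(\eta^2)$. The absolute row sums of $W$ are at most $7L\eta$.

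For $z\in\mathbb R^k$, put $\phi(z)=c+Wz$. A node $v$ is *high* if $\phi_v(z)\ge1+\eta^2/4$, and *low* if $\phi_v(z)\le1-\eta^2/4$.

**Lemma 1.** *Let $\|z\|_\infty\le2$ and $s\in\{0,1\}^p$.*

*(a) Suppose $z=1+O(\eta)$ on $\mathcal S(s)$ and $z=O(\eta^3)$ elsewhere. Then the high nodes are those of $\mathcal U(s)$, together with $\ell_1,\ell_2$ if $s_p=1$. All others are low.*

*(b) Suppose $z=\phi(z)+O(\eta^3)$ on $\mathcal U(s)$ and $z=O(\eta^3)$ elsewhere. Then the high nodes are those of $\mathcal S(F(s))$. All others are low.*

*(c) Suppose every entry of $z$ is within $O(\eta)$ of $[0,1]$. If $z_\ell=1+O(\eta)$ for a key $\ell$, then its adjacent keys and its owner, if any, are high. If $j\ge3$ and $z=O(\eta)$ on the keys adjacent to $\ell_j$, then $\ell_j$ is low.*

*Proof.* See Appendix A. ∎

Now let $K=kg$, and divide $S=\{1,\dots,K\}$ into $k$ groups of size $g$, one for each node. Define the $N\times N$ matrix $\Sigma=I-\widehat W$, where $\widehat W_{jj'}=W_{vv'}/g$ for $j$ in group $v$ and $j'$ in group $v'$. The null rows and columns of $\widehat W$ are zero. Then $\Sigma$ has unit diagonal and $\|\Sigma-I\|_2\le7L\eta$.

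Let $\xi=(I-W)^{-1}c$, and give $x$ the value $\xi_v$ on group $v$. Since $\xi=1+O(\eta)$ and $\phi(\xi)=\xi$, Lemma 1(c) gives
$$1+\eta^2/4\le x_j\le1+O(\eta)\qquad(j\in S).\tag{2}$$

**Theorem 1.** *Put $\zeta=\eta^3$, $E=A^TA-\Sigma$ and $\nu=A^Te$. Assume the following.*

*(H1) Every principal submatrix of $E$ of order at most $5K$ has spectral norm at most $\zeta^2/(5\sqrt k)$.*

*(H2) We have $|\nu_j|\le\zeta$ on $S$, $|\nu_j|\le1+\zeta$ everywhere, and $|\nu_j|\ge1-\zeta$ for at least $4K$ null indices.*

*Then each of CoSaMP, SP and HTP satisfies*
$$|S^n\cap S|\le0.26K\quad(n\le\tau),\qquad\qquad |S\setminus S^n|<g\quad(n\ge2\tau+k).$$

*Proof.* Put $f=\zeta^2g$. For small $\eta$, we have $f\le K/1000$ and $2f<g$.

**Step 1: the proxies.** Every vector $w$ whose proxy is used has the form $u_{V'}$, where $u=\mathrm{LS}(V)$, $V'\subseteq V$ and $|V|\le3K$. The Gram matrices of at most $5K$ columns have eigenvalues in $[0.9,1.1]$. Also $\|x\|_2\le1.1\sqrt K$ and $\|\nu_V\|_2\le1.1\sqrt{3K}$. The normal equations give $\|u\|_2\le3.5\sqrt K$, and so $\|x-w\|_2\le5\sqrt K$.

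Let $\bar w\in\mathbb R^k$ be the vector of group averages of $w$, and put $\varepsilon=E(x-w)$. From $\pi(w)=\Sigma x+\widehat Ww+\nu+\varepsilon$, we obtain
$$\pi(w)_j=\begin{cases}\phi_v(\bar w)+\nu_j+\varepsilon_j,&j\text{ in group }v,\\ \nu_j+\varepsilon_j,&j\text{ null.}\end{cases}\tag{3}$$

By (H1), $\|\varepsilon_T\|_2\le\zeta^2\sqrt g$ whenever $|T|\le K$. Call $j$ *exceptional* for this proxy if $|\varepsilon_j|>\zeta$. There are at most $f$ exceptional indices, and the average of $|\varepsilon_j|$ over any group is at most $\zeta^2$.

Let $d_v(V')$ be the fraction of group $v$ that lies in $V'$. Averaging $w=\pi(u)_{V'}$ over the group gives
$$\bar w_v=d_v(V')\,\phi_v(\bar u)+O(\zeta).\tag{4}$$
Taking $V'=V$ shows that $\|\bar u\|_\infty\le2$, and hence $\phi(\bar u)=1+O(\eta)$. Therefore Lemma 1(c) always applies to $\bar w$.

Say that $V$ *matches* a node set $P$ if $V\cap S$ differs from the union of the groups of $P$ in at most $3f$ indices. By (4), Lemma 1(a) applies to $\bar w$ when $V'$ matches $\mathcal S(s)$. Likewise, Lemma 1(b) applies to $\bar u$ when $V$ matches $\mathcal U(s)$.

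**Step 2: two selection rules.** Call a support index high or low when its node is. By (3), a non-exceptional proxy entry has magnitude greater than $1+2\zeta$ if it is high, less than $1-6\zeta$ if it is low, and at most $1+2\zeta$ if it is null.

*(R1) Every selection misses at most $f$ high candidates.*

This is clear if only exceptional ones are missed. Otherwise, every selected entry has magnitude above $1+2\zeta$, so it is in $S$ or is exceptional. At least $K-f$ indices of $S$ are then selected, which proves (R1).

*(R2) If at least $K'$ candidates have magnitude at least $1-6\zeta$, then every selected low index is exceptional.*

This is immediate from the bound on low entries. In Augment and in HTP, (H2) supplies at least $3K-f\ge2.9K$ candidates of magnitude at least $1-2\zeta$. So (R2) applies there, and every selected entry has magnitude at least $1-2\zeta$.

**Step 3: the Update stage.** Suppose $|U^n\cap S|\le0.26K$. At least $0.73K$ of the newly added indices are null and are exceptional for neither $\pi(x^{n-1})$ nor $\pi(u^n)$. They satisfy $|\nu_j|\ge1-3\zeta$ and $|u^n_j|\ge1-4\zeta$.

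It follows that at least $0.73K$ retained entries of $u^n$ have magnitude at least $1-4\zeta$. Discarding support indices and exceptional indices, we find that $S^n$ contains at least $0.46K$ null indices with $|\nu_j|\ge1-5\zeta$.

Now suppose also that $n\ge2$ and $|U^{n-1}\cap S|\le0.26K$. Counting both the old and the new null indices, $u^n$ has at least $0.46K-f+0.73K>K$ entries of magnitude at least $1-6\zeta$. Thus (R2) applies to Update. It also applies to the first Update of CoSaMP, where $2K$ indices are new.

**Step 4: the simulation.** Consider CoSaMP or SP. Suppose that $S^{n-1}$ matches $\mathcal S(s)$ with at most $f$ surplus support indices, and that $s_p=0$.

By Lemma 1(a), (R1) and (R2), the set $U^n$ matches $\mathcal U(s)$, with at most $f$ missing and $2f$ surplus indices. The core has at most $k/4$ nodes, so $|U^n\cap S|\le0.26K$.

By Lemma 1(b), (R1) and Step 3, the set $S^n$ then matches $\mathcal S(F(s))$, with at most $2f$ missing and $f$ surplus indices. The errors therefore do not accumulate. For CoSaMP, induction shows that $S^t$ matches $\mathcal S(s^t)$ for all $t\le\tau$.

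The first iteration of SP is different because nothing is pruned. Here $S^1=U^1$ matches $\mathcal U(0)$, with at most $f$ missing and $f$ surplus indices. By Lemma 1(b), all nodes outside $\mathcal U(0)$ are low for $\pi(x^1)$. So $U^2$ also matches $\mathcal U(0)$, with at most $f$ missing and $2f$ surplus indices. The induction now proceeds one iteration late, and $S^{t+1}$ matches $\mathcal S(s^t)$ for $1\le t\le\tau$.

For HTP, parts (a) and (b) of Lemma 1 apply alternately. Thus $S^{2t-1}$ matches $\mathcal U(s^{t-1})$ and $S^{2t}$ matches $\mathcal S(s^t)$ for $1\le t\le\tau$. This proves the first assertion.

**Step 5: after halting.** Suppose $\tau<\infty$. Let $Z_j=\{\ell_1,\dots,\ell_j\}$ for $2\le j\le k-4p$, and let $Z_j$ contain all nodes for larger $j$. At some iteration $n_0\le2\tau$, the set $S^{n_0}$ matches $\mathcal S(s^\tau)$. Lemma 1(a) makes $Z_2$ high for $\pi(x^{n_0})$.

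Suppose $Z_j$ is high for $\pi(x^{n-1})$. By (R1), $U^n$ misses at most $f$ indices from its groups. By Lemma 1(c), $Z_j$ is high for $\pi(u^n)$, so $S^n$ misses at most $2f$ of these indices. For HTP, this last conclusion follows directly from (R1).

Lemma 1(c) now makes $Z_{j+1}$ high for $\pi(x^n)$. By induction, $|S\setminus S^n|\le2f<g$ for all $n\ge n_0+k$. ∎

### 3.2. Exponential iteration count in Gaussian noise

We apply Theorem 1 to a ripple-carry counter.

**Lemma 2.** *For every $r\ge1$ there is a threshold network on $2r$ bits with $2^r\le\tau<2^{r+1}$, for which $|q_i|$ and the absolute row and column sums of $Q$ are at most $4$. Moreover, a linear form $\Lambda$ with positive integer coefficients satisfies $\Lambda(s^t)=t$ for $t\le\tau$.*

*Proof.* Use bits $\alpha_i,\gamma_i$ for $1\le i\le r$, with halting bit $\gamma_r$ and the constant $\gamma_0=1$. Let the next values be
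$$\alpha_i^+=\mathbf 1[\alpha_i-\gamma_i+\gamma_{i-1}>\tfrac12],\qquad \gamma_i^+=\mathbf 1[\alpha_i-\gamma_i+\gamma_{i-1}>\tfrac32].$$
We always have $\gamma_i\le\alpha_i$. Hence $\alpha_i-\gamma_i+\gamma_{i-1}$ lies in $\{0,1,2\}$ and equals $\alpha_i^++\gamma_i^+$.

For $\Lambda=\sum_i2^{i-1}(\alpha_i+\gamma_i)$, this gives $\Lambda^+=\Lambda+1-2^r\gamma_r$. Thus $\Lambda(s^t)=t$ up to the halting time. Finally, $\Lambda<2^{r+1}$ always, while $\gamma_r=1$ forces $\Lambda\ge2^r$. ∎

**Theorem 2.** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $k\ge32$ divide $K$, let $K^C\le N\le e^K$, and let $\sigma>0$. Put $r=\lfloor k/32\rfloor$ and $\theta=\sigma\sqrt{2\ln N}$.*

*There are a matrix $\Sigma$ with unit diagonal and $\|\Sigma-I\|_2\le\delta$, and a vector $x$ with $K$ nonzero entries in $[\theta,(1+\delta)\theta]$, for which the following holds. Let $A$ have $m\ge CkK\ln N$ independent $\mathcal N(0,\Sigma/m)$ rows, and let $e\sim\mathcal N(0,\sigma^2I)$ be independent of $A$. With probability tending to one as $K\to\infty$, we have $\delta_{4K}\le\delta$, and each of CoSaMP, SP and HTP behaves as follows.*

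*(i) For $n\le2^r$, we have $|S^n\cap S|\le0.26K$ and $\|x^n-x\|_2^2\ge\sigma^2K\ln N$.*

*(ii) For $n\ge2^{r+2}+k$, we have $|S\setminus S^n|<K/k$.*

*(iii) If $k=K$, then for $n\ge2^{r+2}+K$ we have $S^n=S$ and $\|x^n-x\|_2^2\le2\sigma^2K$. For SP and HTP, these iterates all equal $\mathrm{LS}(S)$.*

*Proof.* The algorithms are homogeneous in $y$, so take $\theta=1$. Apply the construction to the counter, with $\beta_i=1$, $B=4$ and $L=50$. Choose $\eta$ small in terms of $\delta$. The claims about $\Sigma$ and $x$ follow from the construction and (2).

The singular values of an $m\times d$ standard Gaussian matrix, $d\le m$, lie within $\sqrt d+t$ of $\sqrt m$, except with probability at most $2e^{-t^2/2}$ [12]. Apply this to $\sqrt m\,A_T(\Sigma_{T\times T})^{-1/2}$ with $|T|=5K$ and $t^2=12K\ln N$. A union bound shows that, with probability at least $1-2N^{-K}$, all the submatrices in (H1) have norm $O(\sqrt{K\ln N/m})$. For large $C$, this gives (H1) and $\delta_{4K}\le\delta$.

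Conditionally on $e$, the vector $\nu$ has law $\mathcal N(0,\Sigma\|e\|_2^2/m)$. Its null coordinates are independent. With high probability, all its coordinates have variance $(1+o(1))/(2\ln N)$. For fixed $a>0$, we then have
$$\Pr(|\nu_j|>a\mid e)=N^{-a^2+o(1)}.$$
Take $C\ge2/\zeta^2$. Union bounds with $a=\zeta$ and $a=1+\zeta$ give the two upper bounds in (H2). The number of null indices with $|\nu_j|\ge1-\zeta$ is binomial, with mean at least $N^\zeta\ge K^2$ for large $K$. Thus (H2) holds with high probability.

Theorem 1 and Lemma 2 now give the assertions about supports. In (i), the missing entries contribute at least $0.74K\ge\sigma^2K\ln N$ to the squared error.

For (iii), put $x^o=\mathrm{LS}(S)$. The projection of $e$ on the range of $A_S$ has squared norm distributed as $\sigma^2\chi_K^2$. Hence $\|x^o-x\|_2^2\le1.2\sigma^2K$ with high probability, which settles SP and HTP.

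For CoSaMP, the normal equations on $S$ give
$$A_S^TA(x^n-x^o)=-A_S^TA\,u^n_{U^n\setminus S}.$$
The right side involves only a block of $E$. By (H1) and Step 1 of Theorem 1, $\|x^n-x^o\|_2\le\zeta^2$. Since $\sigma^2K=K/(2\ln N)\ge1/2$, the claimed error bound follows. ∎

For $k=K$ and $N=K^C$, the exponent is optimal for SP and HTP up to a logarithmic factor. With a fixed rule for ties, each is a map on $K$-element sets. If it reaches $S$ at all, it does so within $\binom NK=2^{O(K\ln K)}$ iterations. The instance itself is easy: by (2) and (3), the $K$ largest entries of $\Sigma^{-1}A^Ty$ identify $S$.

Taking $k$ of order $\ln^2K$ and $N=K^C$ gives a superpolynomial delay with $O(K\ln^3K)$ measurements. A block diagonal design retains the full exponential delay with fewer rows.

**Theorem 3.** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. For $K^C\le N\le e^K$, $m\ge CK\ln N$ and $\sigma>0$, there are an $m\times N$ matrix with $\delta_{4K}\le\delta$ and a $K$-sparse vector $x$ such that the following holds with probability tending to one, as $K\to\infty$, over $e\sim\mathcal N(0,\sigma^2I)$. Each of the three algorithms has $|S^n\cap S|\le0.26K$ for all $n\le2^{\lfloor K/32\rfloor}$, and $|S^n\cap S|\ge0.99K$ at some later iteration.*

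*Proof.* Use the signal and normalization of Theorem 2 with $k=K$. Let $A=(I-W)^{1/2}\oplus\Phi$, where $\Phi$ has $m-K$ rows and independent $\mathcal N(0,1/(m-K))$ entries. The preceding estimates give, with high probability, the RIC bound, (H2), and (H1) with the weaker bound $\zeta^2/5$. In addition, $E$ vanishes in the rows and columns of $S$.

Repeat the proof of Theorem 1 with $f=\zeta^2K$. Since $\varepsilon=0$ on $S$, equation (4) remains valid and all exceptional indices are null. Step 3 is unchanged, and (R2) now excludes every low candidate.

By the proof of (R1), a high candidate can be missed only if at least $K-f$ support indices are selected, none of them low. Call such a selection *full*. Before halting, at most $K/4$ support indices fail to be low. No selection is then full, and Step 4 holds with exact matching.

Step 5 proceeds without losses until the first full selection. If there is none, eventually $S^n=S$. An Augment selection cannot be full. That would force $|S^{n-1}\cap S|\le f$, and Lemma 1(c) would then make all but $2f+2$ keys low.

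A full selection therefore defines some $S^n$, and gives $|S^n\cap S|\ge K-f\ge0.99K$. Averaging over $\Phi$ yields a fixed matrix with the stated property. ∎

### 3.3. Extension to stopping rules and general computations

The loops in [5] stop when the residual reaches a tolerance, for which $\|e\|_2$ is the natural choice. The original SP algorithm [2] stops when the residual no longer decreases. Neither rule gives a polynomial bound for arbitrary noise.

**Theorem 4.** *Let $\delta\in(0,1)$, $K\ge32$ and $N\ge10K$. There are a matrix with unit columns, $O(\delta^{-2}K\ln(N/K))$ rows and $\delta_{4K}\le\delta$, a $K$-sparse vector $x$, and a noise vector $e$ with the following property. For each of CoSaMP and SP, there is $T>2^{\lfloor K/32\rfloor}$ such that $x^n=x$ for all $n\ge T$, and*
$$\|y-Ax^0\|_2>\|y-Ax^1\|_2>\dots>\|y-Ax^T\|_2=\|e\|_2.$$

*Proof.* Use the counter with $k=K$ and $r=\lfloor K/32\rfloor$. Let the $\beta_i$ be the coefficients of $\Lambda$, and put $L=5MK$. In this proof, $\eta$ and the implied constants in error terms may depend on $K$. Take
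$$A=(I-W)^{1/2}\oplus I_{4K}\oplus\Phi,$$
where $\Phi$ is a normalized sign matrix with RIC at most $\delta$ and the stated order of rows [13]. Let $e$ equal one on the middle block and zero elsewhere.

At every Identification stage, at least $3K$ middle columns have correlation exactly one. No index with smaller correlation is selected, and in particular no column of $\Phi$ is selected. Theorem 1 applies to the first $5K$ columns, with $E=0$ and exact matching.

For a node set $P$, define
$$G(P)=\sum_{v\in P}(c_v-1)+\sum_{\{v,v'\}\subseteq P}W_{vv'}.$$
Put $P^n=S^n\cap S$. For $n\ge1$, the entries of $x^n$ are $1+O(\eta)$ on $P^n$ and exactly one on $S^n\setminus S$. Expanding the squared residual gives
$$\|y-Ax^n\|_2^2=\|y\|_2^2-K-2G(P^n)+O(\eta^2).\tag{5}$$
Table 2 and (1) give $G(\mathcal S(s))=\eta\Lambda(s)+O(\eta^2)$ and $G(\mathcal U(0))=O(\eta^2)$. By Lemma 2, the residual decreases strictly until the counter halts. This includes the extra first iteration of SP.

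The next iteration adds the keys $\ell_1,\ell_2$. By Lemma 1(c), each subsequent iteration adds exactly the next key, and no key is lost. Once a key is present, its owner is present at every later iteration. The terms of $G$ proportional to $L$ therefore increase by at least $L\eta$ per iteration.

All other terms of $G$ have total absolute value at most $2MK\eta$. Hence $G$ increases by at least $MK\eta$ per iteration, and (5) again gives strict decrease.

The last key has no owner, so the whole core is present when it enters. From then on, $S^n=S$. The support columns are orthogonal to $e$ and to all null columns, and thus $x^n=x$. ∎

The noise in Theorem 4 can be made arbitrarily small relative to the signal. Append one orthogonal column with a sufficiently large coefficient, and use sparsity $K+1$. This column is selected at once and never removed. The remaining selections have $K\le K'\le2K+2$, so the same argument applies.

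**Corollary 1.** *Fix $\delta\in(0,1)$ and one of the three algorithms. Given rational $A$ and $e$ and a rational $K$-sparse $x$, with $\delta_{4K}\le\delta$, it is PSPACE-hard to decide whether $S^n=\operatorname{supp}(x)$ for some $n$.*

*Proof.* Fix a polynomial-space Turing machine for a PSPACE-complete language that signals acceptance in its first cell. One step of the machine is computed by a layered circuit of fixed depth, fan-in and fan-out, using AND, OR, NOT and copy gates. Feed the output back to the input, treat each gate as a bit, and initialize the layers by evaluating the circuit on the starting configuration.

Complementing the bits that initially equal one gives a threshold network with $s^0=0$ and bounded $B$. With the acceptance signal as its last bit, it halts exactly when the machine accepts.

Apply the construction with $g=1$, $K=16p$, $N=5K$ and a fixed rational $\eta$. Take $A=A_0\oplus I_{4K}$, where $A_0$ is a rational approximation to $(I-W)^{1/2}$ accurate enough for (H1). Let $e$ be the indicator of the second block. These data are computable in polynomial time. By Theorem 1, the support is found exactly when $\tau<\infty$. ∎

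### 3.4. The range in which a linear bound survives

The following standard coherence argument shows that the amplitudes in Theorem 2(iii) cannot be increased by much.

**Proposition 1.** *Suppose that every principal submatrix of $A^TA-I$ of order at most $5K$ has absolute row sums at most $\delta<1/2$. Put $x^o=\mathrm{LS}(S)$ and $\rho=\|A^T(y-Ax^o)\|_\infty$. If $\rho<(1-2\delta)\min_{j\in S}|x^o_j|$, then all three algorithms have $S^n=S$ for $n\ge K$.*

*Proof.* Let $\lambda(V)=\max_{j\in S\setminus V}|x^o_j|$, with $\lambda(V)=\min_{j\in S}|x_j^o|$ when $S\subseteq V$. We have
$$\pi(w)=x^o+A^T(y-Ax^o)+(I-A^TA)(w-x^o),$$
and the middle term vanishes on $S$. For $w=\mathrm{LS}(V)$, this gives
$$\|w-x^o\|_\infty\le\max\{\lambda(V),\ \rho/(1-\delta)\}=\lambda(V).$$
The CoSaMP iterate satisfies the same bound with $V=S^n$, because $\lambda(U^n)\le\lambda(S^n)$.

Put $\lambda=\lambda(S^{n-1})$. In each proxy used at iteration $n$, every index with $|x_j^o|\ge\lambda$ has magnitude at least $(1-\delta)\lambda$. Every null index has magnitude at most $\rho+\delta\lambda$, which is smaller. Thus $S^n$ contains all $j$ with $|x^o_j|\ge\lambda(S^{n-1})$. Since $\lambda$ takes at most $K$ values, the claim follows. ∎

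By (H1), the matrices of Theorem 2(iii) satisfy this row sum condition for small $\eta$. In Gaussian noise, $\rho\le\sqrt{1+\delta}\,\theta$ and $\|x^o-x\|_\infty=O(\sigma\sqrt{\ln K})$ with high probability. For small $\delta$ and large $C$, any signal with nonzero magnitudes at least $(1+C_0\delta)\theta$, where $C_0$ is an absolute constant, therefore needs at most $K$ iterations with high probability. On the same matrices, a signal with entries in $[\theta,(1+\delta)\theta]$ can need $2^{\Theta(K)}$.

## Appendix A. Proof of Lemma 1

We use two bounds from Table 2. The entries joining a helper to memories and relays have total absolute value at most $(2B+1)\eta=(M-1)\eta$. The entries joining a core node to all nodes other than its own key have total absolute value at most $4M\eta$.

**(a)** Only memory nodes have entries of $z$ larger than $O(\eta^3)$. Therefore
$$\phi_h\ge1+\eta-O(\eta^2),\qquad \phi_{a_i}=1+\beta_i\eta+O(\eta^2),$$
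$$\phi_{b_i}=1+\eta^2(s_i-\tfrac12)+O(\eta^3).$$
The keys $\ell_1,\ell_2$ have value $1+\eta(s_p-\frac12)+O(\eta^2)$. Every other key has value at most $1-L\eta+O(\eta^2)$. This proves (a).

**(b)** Since $\phi=1+O(\eta)$, we have $z=1+O(\eta)$ on $\mathcal U(s)$. Both helpers of each pair belong to this set, so
$$\phi_h\le1-\eta+O(\eta^2),\qquad \phi_{b_i}=1-\eta+O(\eta^2).$$
At $\ell_1$ and $\ell_2$, the contributions of $a_p$ and $h_p$ cancel to first order, leaving $1-\eta/2+O(\eta^2)$. The other keys are bounded as in (a). All these nodes are low.

For the memories we need one more order. The hypothesis $z=\phi+O(\eta^3)$ on the helpers gives
$$z_{h_j}=\mu_{h_j}-\eta s_j+O(\eta^2),\qquad z_{h_j'}=\mu_{h_j'}+O(\eta^2).$$
Substituting these values and using (1), we obtain
$$\begin{aligned}\phi_{a_i}&=c_{a_i}+\sum_hW_{a_ih}\mu_h+\eta^2s_i+\eta^2\sum_jR_{ij}s_j+O(\eta^3)\\&=1+\eta^2(Qs+q)_i+O(\eta^3).\end{aligned}\tag{A.1}$$
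Since $|(Qs+q)_i|\ge1/2$, the node $a_i$ is high when $F(s)_i=1$ and low otherwise.

**(c)** A key adjacent to $\ell$ receives a contribution $3L\eta+O(\eta^2)$ from it, so its value is at least $1+L\eta-O(\eta^2)$. The owner of $\ell$ has value at least $1+(L-4M)\eta-O(\eta^2)$. Finally, if $j\ge3$ and $z=O(\eta)$ on the keys adjacent to $\ell_j$, then $\phi_{\ell_j}\le1-2L\eta+L\eta+O(\eta^2)$. ∎

**Comment.** Symmetric threshold networks under parallel updating have a decreasing energy, which gives polynomial transients when the integer weights are bounded [14]. A Gram matrix is symmetric, so it might seem subject to the same restriction. The helpers avoid it, because Augment selects them and Update discards them in each step of the simulation. The relays read the memories while the helpers are absent. The memories read the relays through a least squares problem that contains the helpers. This produces the arbitrary matrix $R$ in (A.1), and it lets a counter operate with margins wide enough to withstand random noise.
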